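# SAAGA Need Not Converge: Counterexamples and a Short Proof for a Corrected Normalization

Claude

*Autonomous unpublished manuscript*

***Abstract*— SAAGA combines the SAGA gradient estimator with the AdaGrad matrix divided by its largest entry. Themelis, Villa, Patrinos and Bemporad state that it converges almost surely with stepsize $1/(3L)$ when the component functions are $L$-smooth and strongly convex and the convex nonsmooth term has bounded domain. We show that this statement is false, already for a quadratic on a rectangle. With the same hypotheses and stepsize, we prove that it becomes true if the matrix is divided by its smallest diagonal entry instead. We also prove that the unmodified method converges almost surely on the event that the smallest eigenvalue of its metric has lower limit above $2/3$. One short telescoping argument gives both results.**

## I. Introduction

Scenario-based Stochastic Model Predictive Control leads to problems of the form

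$$\operatorname*{minimize}_{x\in\mathbb R^N}\ F(x)=f(x)+\varphi(x),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1}$$

with one smooth term per scenario and the constraints encoded in $\varphi$. For such problems, Themelis, Villa, Patrinos and Bemporad [1] proposed SAAGA, which runs SAGA [2] in the metric $\mathbf H_k=\|\mathbf A_k\|_\infty^{-1}\mathbf A_k$, where $\mathbf A_k$ is the diagonal AdaGrad matrix [3]. Their main result, [1, Thm. III.1], asserts almost sure convergence with stepsize $\gamma=1/(3L)$ under Assumption 1 below (smoothness, strong convexity and bounded domain).

**That theorem is false as stated, so it has no proof at full strength.** Take $n=1$, minimize $\frac12\|x\|^2$ over $[6,7]\times[-1,1]$, and start [1, Alg. I] at $(6,1)$ with $\gamma=1/3$. The metric is always $\mathbf{diag}(1,1/6)$ and the iterates are $(6,(-1)^k)$, whereas the solution is $(6,0)$. The step that fails in [1] is the claim that $\lambda_{\min}(\mathbf H_k)\to1$.

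We prove two replacements, both under Assumption 1 and with $\gamma=1/(3L)$.

- The full conclusion holds once the inverse is moved inside the norm, that is, for $\mathbf H_k=\|\mathbf A_k^{-1}\|_\infty\mathbf A_k$.
- The unmodified method converges almost surely on the event $\{\liminf_k\lambda_{\min}(\mathbf H_k)>2/3\}$. This event contains every run for which the faulty claim happens to hold.

The argument sketched in [1] extends that of [2]. It uses a Lyapunov function with Bregman terms and tunes several parameters to make four coefficients nonpositive. The shortest fixed-metric proofs that we know [4], [5] descend from [6]. They combine one recursion for the iterate with another for the stored gradients, and obtain a linear rate with stepsize $1/(6L)$. Almost sure convergence needs no rate, so we weight the stored gradients to make their contribution cancel. No function values are then needed, and the constants do not involve $n$.

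Most ingredients are known. Lyapunov functions built from squared errors of stored gradients appear in [4], [6], [7]. SAGA is analyzed through cocoercivity in [8], [9]. A similar cancellation, written with Bregman distances, is used in [10, Prop. 1] for SAGA with unnormalized AdaGrad when the feasible set contains an unconstrained minimizer. Our addition is the treatment of the normalized metric, which depends on the current sample. Instead of a summability condition on its variation, as in [11], we use only an upper bound on its increments that tends to zero. Our first counterexample exploits the growth of $\mathbf A_k$ when $\nabla f(x^\star)\ne0$, which was shown in [12] to slow AdaGrad down.

We collect the setting and two standard inequalities in §II. The counterexamples and the convergence proof are in §III, and §IV discusses what remains open.

## II. Stochastic Gradient methods

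We work under the hypotheses of [1, Thm. III.1].

**Assumption 1.** *The function $\varphi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $C=\mathbf{dom}\,\varphi$ is bounded. Each $f_i:\mathbb R^N\to\mathbb R$ is convex. On $C$, it is differentiable with $L$-Lipschitz gradient and $\mu$-strongly convex, where $L,\mu>0$.*

Then $F$ has a unique minimizer $x^\star$, and $-\nabla f(x^\star)\in\partial\varphi(x^\star)$. Let $\mathbf P$ be the orthogonal projector onto the span of $C-C$. It serves only to cover domains with empty interior, and otherwise $\mathbf P=\mathbf I$.

### A. Aggregated gradients

SAGA stores a vector $y_i$ for each component. After drawing an index $j$, it uses the direction $\nabla f_j(x)-y_j+\frac1n\sum_i y_i$ and overwrites $y_j$ with $\nabla f_j(x)$. We control this direction through the Baillon–Haddad inequality

$$\|\mathbf P(\nabla f_i(x)-\nabla f_i(x'))\|^2\le L\langle\nabla f_i(x)-\nabla f_i(x'),x-x'\rangle,\qquad x,x'\in C. \tag{2}$$

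This is known on open convex sets [13]. Since smoothness is assumed only on $C$, we include a proof, using the second-order argument found in [14, §3].

Restrict $f_i$ to the affine hull of $C$, where its gradient on $C$ is $\mathbf P\nabla f_i$. By continuity, we may take $x,x'$ in the relative interior of $C$. Suppose first that the restriction is twice continuously differentiable near $[x,x']$. Its gradient difference is then $\mathbf Q(x-x')$, where $\mathbf Q$ is the mean Hessian along the segment. From $0\preceq\mathbf Q\preceq L\mathbf I$ we get $\mathbf Q^2\preceq L\mathbf Q$, which gives (2). In general, mollify within the affine hull. Near the segment this preserves convexity and the Lipschitz constant, and the gradients converge.

### B. Variable metric steps

For symmetric $\mathbf H\succ0$, write $\|x\|_{\mathbf H}^2=\langle x,\mathbf Hx\rangle$ and

$$\mathbf{prox}^{\mathbf H}_{\gamma\varphi}(x)=\operatorname*{arg\,min}_z\Big\{\gamma\varphi(z)+\tfrac12\|z-x\|_{\mathbf H}^2\Big\}.$$

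Let $x^+=\mathbf{prox}^{\mathbf H}_{\gamma\varphi}(x-\gamma\mathbf H^{-1}d)$, and put $e=x-x^\star$, $e^+=x^+-x^\star$ and $u=\mathbf P(d-\nabla f(x^\star))$. We have $\gamma^{-1}\mathbf H(x-x^+)-d\in\partial\varphi(x^+)$ and $\mathbf Pe^+=e^+$. Monotonicity of $\partial\varphi$ therefore gives

$$\|e^+\|^2_{\mathbf H}\le\langle e-\gamma\mathbf H^{-1}u,\mathbf He^+\rangle .$$

By Cauchy–Schwarz, $\|e^+\|_{\mathbf H}\le\|e-\gamma\mathbf H^{-1}u\|_{\mathbf H}$, that is,

$$\|e^+\|_{\mathbf H}^2\le\|e\|_{\mathbf H}^2-2\gamma\langle u,e\rangle+\gamma^2\|u\|_{\mathbf H^{-1}}^2. \tag{3}$$

The cross term does not contain $\mathbf H$. For this reason, a metric that depends on the current sample will cause no bias.

## III. SAAGA Algorithm

Algorithm I displays both normalizations.

---

**Algorithm I** SAAGA with the original or the corrected normalization

Fix $x^0\in C$, $y_1^0,\dots,y_n^0\in\mathbb R^N$, $\gamma>0$ and $\delta\ge0$. For $k=0,1,\dots$:

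1. Draw $j=j_k$ uniformly from $\{1,\dots,n\}$, independently of the past.
2. Set $d^k=\nabla f_j(x^k)-y_j^k+\frac1n\sum_i y_i^k$.
3. Set $y_j^{k+1}=\nabla f_j(x^k)$, and $y_i^{k+1}=y_i^k$ for $i\ne j$.
4. Set $\mathbf A_k=\mathbf{diag}\big(\delta^2+\sum_{t=0}^k(d^t)^2\big)^{1/2}$, with entrywise operations.
5. Set $\mathbf H_k=\mathbf A_k/s_k$, where $s_k=\lambda_{\max}(\mathbf A_k)$ (*original*) or $s_k=\lambda_{\min}(\mathbf A_k)$ (*corrected*).
6. Set $x^{k+1}=\mathbf{prox}^{\mathbf H_k}_{\gamma\varphi}(x^k-\gamma\mathbf H_k^{-1}d^k)$.

---

With the original normalization, $\delta=0$ gives [1, Alg. I], and $\delta>0$ gives the version in [1, eqs. (5)–(7)]. Throughout, we assume $\mathbf A_0\succ0$, so that the iteration is defined. This is automatic for $\delta>0$. For $\delta=0$, it means that $d^0$ has no zero entry.

### A. Counterexamples

The failure seen in §I cannot be avoided by taking more components, a smaller multiple of $1/L$ as stepsize, or a positive $\delta$.

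**Proposition III.1.** *For every $n\ge1$, $\gamma>0$ and $\delta\ge0$, there are a problem in $\mathbb R^2$ satisfying Assumption 1 with $L=\mu=1$ and an initialization such that the original normalization gives $\|x^k-x^\star\|\ge1$ for all $k$ and all index sequences.*

*Proof.* Let $f_i(x)=\frac12\|x\|^2$ for all $i$, and let $\varphi$ be the indicator function of $[c,c+1]\times[-n,1]$, where

$$c=\max\{3n,\ n(n+1)(3n+\delta)/\gamma\}.$$

Then $x^\star=(c,0)$. Take $x^0=(c,1)$ and $y_i^0=\nabla f_i(x^0)=x^0$, the warm start suggested in [1, §III-B]. We show by induction that all iterates and stored vectors lie in $S=\{(c,1),(c,-n)\}$.

Suppose this holds up to time $k$, and let $t\le k$. Then $d_1^t=c$. Since $-n\equiv1\pmod{n+1}$, the integer $nd_2^t$ is congruent to $n$ modulo $n+1$, and so is nonzero. Hence $1/n\le|d_2^t|\le3n\le c$. It follows that $\mathbf H_k=\mathbf{diag}(1,h)$ with

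$$0<h\le\left(\frac{\delta^2+9n^2(k+1)}{c^2(k+1)}\right)^{1/2}\le\frac{3n+\delta}{c}.$$

In a diagonal metric, projection onto a box clips each coordinate separately. The first coordinate, $c-\gamma c$, is clipped back to $c$. The second is displaced by $\gamma|d_2^k|/h\ge n+1$, the length of its interval, and so ends at an endpoint. Thus $x^{k+1}\in S$. The newly stored vector is $x^k\in S$. □

Inactive constraints do not rescue the statement either.

**Example III.2.** Let $n=1$, $\delta=0$, $N=123$ and $w=(11,1,\dots,1)$. Take $f(x)=\frac12\|x\|^2+\frac12\langle w,x\rangle^2$, and let $\varphi$ be the indicator function of $[-2,2]^N$. Then $x^\star=0$ and $L=1+\|w\|^2=244$.

Start at the all-ones vector $\mathbf 1$ with $\gamma=1/(3L)$. The vector $v=\nabla f(\mathbf 1)=\mathbf 1+133w$ is positive, and its largest entry is $1464=6L$. As long as all iterates equal $\pm\mathbf 1$, all directions equal $\pm v$. The original normalization then gives $\mathbf H_k=\mathbf{diag}(v)/(6L)$ and $\gamma\mathbf H_k^{-1}d^k=2x^k$. Hence $x^k=(-1)^k\mathbf 1$ for all $k$.

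### B. Convergence proof

We need one observation about the metric and one about the stored gradients. Both hold for either normalization.

*1) The metric.* The gradients are Lipschitz on the bounded set $C$, so $\|d^k\|\le G$ for some constant $G$. Each diagonal entry $\alpha_k$ of $\mathbf A_k$ is nondecreasing and satisfies $\alpha_k^2-\alpha_{k-1}^2\le G^2$. Either $\alpha_k$ converges, or $\alpha_k\to\infty$ and $\alpha_k-\alpha_{k-1}\le G^2/\alpha_k$. In both cases its increments tend to zero. Since $s_k$ is nondecreasing, every run satisfies

$$\mathbf H_k-\mathbf H_{k-1}\preceq(\mathbf A_k-\mathbf A_{k-1})/s_0,\qquad \mathbf A_k-\mathbf A_{k-1}\to0. \tag{4}$$

*2) The stored gradients.* Let $\mathbb E^k$ denote expectation given $j_0,\dots,j_{k-1}$. Any quantity determined by finitely many draws takes finitely many values, and so is integrable. Put

$$e^k=x^k-x^\star,\qquad u^k=\mathbf P(d^k-\nabla f(x^\star)),$$

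$$g_i^k=\mathbf P(\nabla f_i(x^k)-\nabla f_i(x^\star)),\qquad z_i^k=\mathbf P(y_i^k-\nabla f_i(x^\star)),\qquad Z_k=\sum_i\|z_i^k\|^2 .$$

With $j=j_k$, steps 2 and 3 give

$$u^k=g_j^k-(z_j^k-\mathbb E^kz_j^k),\qquad Z_{k+1}=Z_k+\|g_j^k\|^2-\|z_j^k\|^2 .$$

By the first identity and strong convexity,

$$B_k:=\mathbb E^k\langle u^k,e^k\rangle=\langle\nabla f(x^k)-\nabla f(x^\star),e^k\rangle\ge\mu\|e^k\|^2. \tag{5}$$

A variance is at most the second moment, so $\mathbb E^k\|u^k\|^2\le2\mathbb E^k\|g_j^k\|^2+2\mathbb E^k\|z_j^k\|^2$. Adding $2\mathbb E^kZ_{k+1}$ cancels the last term, and (2) yields

$$\mathbb E^k\big[\|u^k\|^2+2Z_{k+1}\big]\le2Z_k+4\mathbb E^k\|g_j^k\|^2\le2Z_k+4LB_k. \tag{6}$$

**Theorem III.3.** *Under Assumption 1, run Algorithm I with either normalization and with $\mathbf A_0\succ0$. Then $\sum_k\|x^k-x^\star\|^2<\infty$ almost surely on the event*

$$\mathcal E=\Big\{\liminf_{k\to\infty}\lambda_{\min}(\mathbf H_k)>2\gamma L\Big\}.$$

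*In particular:*

*(i) With the corrected normalization, $x^k\to x^\star$ almost surely for every $0<\gamma<1/(2L)$, including $\gamma=1/(3L)$.*

*(ii) With the original normalization and $\gamma=1/(3L)$, $x^k\to x^\star$ almost surely on $\{\liminf_k\lambda_{\min}(\mathbf H_k)>2/3\}$.*

*Proof.* Fix a rational $\lambda>2\gamma L$, and let $\varepsilon=\gamma\mu(1-2\gamma L/\lambda)>0$. Call step $k\ge1$ *regular* if

$$\lambda\mathbf I\preceq\mathbf H_k\preceq\mathbf H_{k-1}+\varepsilon\mathbf I .$$

Define $T_k=\|e^k\|^2_{\mathbf H_{k-1}}+\frac{2\gamma^2}{\lambda}Z_k$. If step $k$ is regular, (3) gives $T_{k+1}\le W_k$, where

$$W_k=\|e^k\|^2_{\mathbf H_{k-1}}+\varepsilon\|e^k\|^2-2\gamma\langle u^k,e^k\rangle+\frac{\gamma^2}{\lambda}\big(\|u^k\|^2+2Z_{k+1}\big).$$

Whether or not the step is regular, (5) and (6) give

$$\mathbb E^kW_k\le T_k+\varepsilon\|e^k\|^2-2\gamma\Big(1-\frac{2\gamma L}{\lambda}\Big)B_k\le T_k-\varepsilon\|e^k\|^2. \tag{7}$$

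We sum (7) by a standard stopping argument. Fix $K\ge1$. For $k>K$, let $\chi_k$ equal $1$ if steps $K,\dots,k-1$ are all regular, and $0$ otherwise. It is determined by $j_0,\dots,j_{k-1}$. If $\chi_k=1$, then $\mathbf H_{k-1}\succeq\lambda\mathbf I$, and so $W_k\ge\lambda^{-1}\|\lambda e^k-\gamma u^k\|^2\ge0$. Therefore

$$\chi_{k+1}T_{k+1}\le\chi_{k+1}W_k\le\chi_kW_k .$$

Taking expectations and using (7),

$$\mathbb E[\chi_{k+1}T_{k+1}]\le\mathbb E[\chi_kT_k]-\varepsilon\,\mathbb E\big[\chi_k\|e^k\|^2\big].$$

Since $T_k\ge0$, telescoping yields

$$\varepsilon\,\mathbb E\sum_{k>K}\chi_k\|e^k\|^2\le\mathbb E\,T_{K+1}<\infty .$$

Thus $\sum_k\|e^k\|^2<\infty$ almost surely on the event that all steps from $K$ on are regular. By (4), these countably many events, indexed by $(\lambda,K)$, cover $\mathcal E$. This proves the main claim.

The corrected normalization has $\lambda_{\min}(\mathbf H_k)=1$ for all $k$, which gives (i). Setting $\gamma=1/(3L)$ gives (ii). □

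### C. Implementation issues

The correction replaces a maximum by a minimum, so the cost of an iteration is unchanged. For a given $\mathbf A_k$, the ratios between the coordinate stepsizes $\gamma/(\mathbf H_k)_{ll}$ are also unchanged. The original rule makes $\gamma$ the smallest of these stepsizes, whereas the corrected rule makes it the largest.

Two features of the proof matter for scenario trees. First, strong convexity enters the estimates only through (5), so it is needed for $f$ but not for each $f_i$. This is useful because a scenario cost depends only on the inputs along its own path.

Second, let $f=\sum_ip_if_i$ for a probability vector $p$. Draw index $i$ with probability $p_i$, and use $\sum_ip_iy_i^k$ in step 2, as in [1, eq. (21)]. The identities for $u^k$ and $Z_{k+1}$ remain valid with the same unweighted $Z_k$. Hence (5), (6) and Theorem III.3 hold unchanged.

## IV. Concluding remarks

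Under Assumption 1 and with stepsize $1/(3L)$, SAAGA as published can stay away from the solution on every run. Normalizing by the smallest diagonal entry restores almost sure convergence. Some coordinate stepsizes of the corrected method may tend to zero, and we claim no linear rate for it.

For the original method our guarantee is conditional, since Assumption 1 does not ensure that $\mathcal E$ occurs. The example in §I shows that the threshold $2/3$ in Theorem III.3(ii) cannot be lowered below $1/6$. We have not determined its optimal value.
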